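# Classical $d$-Step-Ahead Adaptive Control of Unstable Plants: Worst-Case Gains Doubly Exponential in the Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miller and Shahab proved that the $d$-step-ahead adaptive controller based on the ideal projection algorithm obeys a linear-like convolution bound, and hence has finite gain. Here we determine how this gain grows with the delay $d$. Fix a compact set of minimum phase plants, with known sign of the high frequency gain, which is the closure of its interior and has largest pole modulus $\rho>1$. If the estimates are projected onto the convex hull or the bounding box of the predictor parameters, then the worst-case peak gain is $\exp(\rho^{2d+o(d)})$. The lower bound holds from rest, for every initial estimate, with a reference bounded by one and an arbitrarily small disturbance. For plants with at least three parameters, the growth remains doubly exponential for every constant adaptation gain matrix, step size in $(0,1]$ and admissible convex projection set. For worst-case initial data it is also doubly exponential for the indirect controller. In contrast, a cutting-plane estimator has gain at most $\exp(O(d^4))$.

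## I. Introduction

An adaptive controller must regulate a plant while it is still learning the plant's parameters, and the signals may grow in the meantime. The classical theory [1], [2] shows that they stay bounded. More recently it has been shown that the ideal projection algorithm, confined to a compact convex set, yields exponential stability and a convolution bound. This was proven for pole placement in [3], for $d$-step-ahead control by Miller and Shahab [4], and for model reference control in [5]. Such bounds imply tolerance to time-variations and unmodelled dynamics [6]. They assert that a constant exists, and their practical value depends on its size.

Transient bounds for classical schemes were studied by Ydstie [7] and by Zang and Bitmead [8]. Tsakalis [9] obtained lower bounds from bursting, and Jenkins et al. [10] exhibited regions of slow adaptation in continuous time. Regret upper bounds under input delay appear in [11], and the weakness of Euclidean updates in high dimension is discussed in [12]. For arbitrary controllers, Chen and Hazan [13] proved a lower bound exponential in the state dimension, and Ho [14] found the optimal peak for a scalar plant with unit delay. To our knowledge, none of this work determines how the gain in [4] depends on the delay.

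Here we fix the uncertainty set and let $d$ grow. We assume that the set is the closure of its interior and has largest pole modulus $\rho>1$; it may be arbitrarily small. A known plant can be controlled with gain at most $\rho^{d+o(d)}$. We prove that **with the usual choices of convex set, the controller of [4] has peak gain $\exp(\rho^{2d+o(d)})$**, so no refinement of the analysis can make its constant moderate. Two natural repairs also fail in the worst case:

- changing the constant gain matrix, the step size (at most one) and the convex set, if the plant has at least three parameters;
- estimating the plant coefficients instead of the predictor coefficients.

The mechanism is as follows. Suppose that the plant and the current model have the same transfer function at a point $g>1$ smaller than the model's pole radius. Then the closed loop typically has a pole exponentially close to $g$, and along that mode the estimator moves very slowly. The difficulty is to construct an exact trajectory of the nonlinear system, including the projection and the delayed updates, which follows this mode for exponentially many steps.

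We use the following notation. The backward shift is $q$, the Euclidean norm is $\|\cdot\|$, and $\|\mathcal S\|:=\max_{\theta\in\mathcal S}\|\theta\|$. A series $P=\sum_kP_kq^k$ acts on $\ell_2(\mathbf Z)$ and $\ell_\infty(\mathbf Z)$ with norm at most $\|P\|_1:=\sum|P_k|$. A rational function with no pole on the unit circle is identified with its Laurent series there. Outside Section V, $d$ is large, and $C$ denotes positive constants independent of $d$. We write $X\lesssim Y$, or $X=O^*(Y)$, if $|X|\le d^CY$.

## II. The Setup

### A. The Plant

Fix $n\ge1$ and $m\ge0$. The plant is
$$A(q)y=q^dB(q)u+w,\qquad A=1+\sum_{i=1}^na_iq^i,\quad B=\sum_{i=0}^mb_iq^i. \tag{1}$$
Its coefficient vector lies in a set $\mathcal S_{ab}\subset\mathbf R^{n+m+1}$ which does not depend on $d$.

**Assumption 1** (as in [4]). $\mathcal S_{ab}$ is compact, $b_0$ is nonzero with a fixed sign, and $B$ has no zero in $|q|\le1$.

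**Assumption 2.** $\mathcal S_{ab}$ is the closure of its interior, and the largest modulus $\rho$ of a root of $z^nA(1/z)$ over $\mathcal S_{ab}$ exceeds one.

Write $1=FA+q^dG$ with $\deg F<d$ and $\deg G<n$. Put $\alpha=G$, $\beta=FB$ and $N=n+m+d$. Let $\Theta$ be the map which sends a plant to the vector $\theta^*\in\mathbf R^N$ of coefficients of $(\alpha,\beta)$. Then
$$y(t+d)=\phi(t)^T\theta^*+\bar w(t),\qquad \bar w(t):=(Fw)(t+d),$$
where $\phi(t):=[y(t),\dots,y(t-n+1),u(t),\dots,u(t-m-d+1)]^T$.

A set $\mathcal S\supset\Theta(\mathcal S_{ab})$ is **admissible** if it is compact and convex and $\beta_0\ne0$ on it. It is **standard** if it also lies in the smallest coordinate box containing $\Theta(\mathcal S_{ab})$. This covers the convex hull and the box itself, the choices suggested by [4], [5]. Expanding $1/A$ as a product of geometric series shows that on a standard set
$$|\alpha_i|\lesssim\rho^d,\qquad|\beta_j|\lesssim\rho^j. \tag{2}$$

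### B. The Controllers

The control law is
$$\hat\theta(t)^T\phi(t)=y^*(t+d). \tag{3}$$
With $e(t+d):=y(t+d)-\phi(t)^T\hat\theta(t+d-1)$, the **direct estimator** is
$$\hat\theta(t+d)=\pi_{\mathcal S}\Big(\hat\theta(t+d-1)+\frac{\mu\,\Gamma\phi(t)}{\phi(t)^T\Gamma\phi(t)}\,e(t+d)\Big). \tag{4}$$
Here $\mu\in(0,1]$, $\Gamma$ is a constant positive definite matrix, and $\pi_{\mathcal S}$ is the projection in the norm $(x^T\Gamma^{-1}x)^{1/2}$. The update is skipped if $\phi(t)=0$ or $|e(t+d)|\ge(2\|\mathcal S\|+\delta)\|\phi(t)\|$, where $\delta\in(0,\infty]$. In particular, it is never skipped when $\phi(t)\neq0$ and some point of $\mathcal S$ fits the data exactly. The controller of [4] is the case $\Gamma=I$, $\mu=1$.

For the **indirect controller**, write (1) as $y(t)=\varphi(t)^Tp+w(t)$, where $p$ is the plant coefficient vector. Fix a compact convex $\mathcal P\supset\mathcal S_{ab}$ on which $b_0\ne0$. We use (3) with $\hat\theta(t)=\Theta(\hat p(t))$, where
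$$\hat p(t)=\pi_{\mathcal P}\Big(\hat p(t-1)+\frac{\varphi(t)}{\|\varphi(t)\|^2}\big[y(t)-\varphi(t)^T\hat p(t-1)\big]\Big). \tag{5}$$
This projection is Euclidean, and there is no update if $\varphi(t)=0$.

### C. The Gains

The controller starts at a time $t_0$ from an initial estimate and the initial condition
$$x_0=[y(t_0-1),\dots,y(t_0-n-d+1),u(t_0-1),\dots,u(t_0-m-2d+1)]^T.$$
Define $\gamma_d^+$ as the supremum of $\sup_{t\ge t_0}|y(t)|$ over all plants, all initial estimates, and all data with $\|x_0\|,\|y^*\|_\infty,\|w\|_\infty\le1$. Define also
$$\gamma_d^-:=\inf_{\theta_0\in\mathcal S}\ \inf_{\eta>0}\ \sup\big\{\|y\|_\infty:\ \text{plant in }\mathcal S_{ab},\ x_0=0,\ \|y^*\|_\infty\le1,\ \|w\|_\infty\le\eta\big\},$$
where $\theta_0$ is the initial estimate. Clearly $\gamma_d^-\le\gamma_d^+$.

Theorem 1 of [4] provides, for each $\lambda<1$ exceeding the moduli of all admissible plant zeros, a constant $c$ such that
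$$\|\phi(k)\|\le c\lambda^{k-t_0}\|x_0\|+\sum_{j=t_0}^kc\lambda^{k-j}\big(|y^*(j+d)|+|w(j)|\big).$$
(We index the reference by the time at which (3) uses it.) Hence $c\ge(1-\lambda)\gamma_d^+/3$, so lower bounds on either gain are lower bounds on $c$.

## III. Preliminary Analysis

### A. A Closed-Loop Model

For any sequence $\xi$ on $\mathbf Z$, the signals $y=q^dB\xi$ and $u=A\xi$ satisfy (1) with $w=0$. For any $\theta=(\alpha,\beta)\in\mathbf R^N$ they give
$$\theta^T\phi(t)=(P_\theta\xi)(t),\qquad P_\theta:=q^d\alpha B+\beta A,\qquad\deg P_\theta<N.$$
If $p=(A_p,B_p)$ is a second plant, then $q^dG_p=1-F_pA_p$ yields
$$P_{\Theta(p)}=B+F_pD_p,\qquad D_p:=AB_p-A_pB. \tag{6}$$

A **run of length $T$** consists of a plant in $\mathcal S_{ab}$, a sequence $\xi$ and estimates $\theta(t)$ such that:

1. $\xi(t)=O(g_0^t)$ as $t\to-\infty$, for some $g_0>1$;
2. $\theta(t)=\theta_1\in\mathcal S$ for $t<d$, and $\theta_1^T\phi(t)=y(t+d)$ for $t<0$;
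3. for $0\le t\le T$ we have $\phi(t)\ne0$ and $\theta(t)^T\phi(t)=0$, and $\theta(\cdot)$ obeys (4).

In a run, the controller tracks a reference perfectly until the reference is switched off.

### B. Starting from Rest

As in the bursting phenomenon [9], tiny signals can be used to position the estimate.

**Proposition 1.** Let Assumptions 1 and 2 hold, and let $\mathcal S$ be admissible. If a run satisfies $|y(t+d)|\le Y$ for all $t<0$, where $Y>0$, then
$$\gamma_d^-\ge Y^{-1}\max_{0\le t\le T}|y(t+d)|.$$

**Proof:** See the Appendix. $\square$

### C. A Nearby Model

Call $p_\circ=(A_\circ,B_\circ)$ a **model** if it is interior to $\mathcal S_{ab}$, $\deg A_\circ=n$, the two polynomials are coprime, and its pole radius $\rho_\circ$ exceeds one. By Assumption 2 there are models with $\rho_\circ$ arbitrarily close to $\rho$. Put $\theta_\circ=\Theta(p_\circ)$ and $D=D_{p_\circ}$. Given $g>1$, write $\tilde P(q):=P(q/g)$, so that $P(g^t\zeta)=g^t\tilde P\zeta$.

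**Proposition 2.** Fix a model.

(i) Every sufficiently small real polynomial of degree at most $n+m$ equals $D$ for some plant in $\mathcal S_{ab}$ within distance $C\|D\|_1$ of $p_\circ$.

(ii) Every increasing sequence of delays has a subsequence along which $G_\circ/\|G_\circ\|_1$ has a limit $G_\infty\neq0$. For all but finitely many $g\in(1,\rho_\circ)$, the polynomial $\tilde A_\circ\tilde G_\infty$ has no zero on the unit circle. For such $g$, along the subsequence, $R:=g^{-d}\|G_\circ\|_1$ satisfies
$$(\rho_\circ/g)^d\le R\lesssim(\rho_\circ/g)^d,\qquad\|\tilde F_\circ\|_1\le CR,\qquad\|1/\tilde F_\circ\|_1\le C/R. \tag{7}$$

**Proof:** (i) The map $(A,B)\mapsto AB_\circ-A_\circ B$ is affine between spaces of equal dimension. If it vanishes, then $A_\circ$ divides $A$, so $(A,B)=p_\circ$. Hence it is a bijection.

(ii) At a pole $z$ of the model with $|z|=\rho_\circ$ we have $G_\circ(1/z)=z^d$. This gives the lower bound on $R$; the upper bound follows as in (2). The subsequence exists because $\deg G_\circ<n$. Finally,
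$$\tilde F_\circ=\frac1{\tilde A_\circ}-Rq^dK_d,\qquad K_d:=\frac{\tilde G_\circ}{\|G_\circ\|_1\tilde A_\circ}. \tag{8}$$
Thus $-q^{-d}\tilde F_\circ/R$ converges in $\|\cdot\|_1$ to the invertible series $\tilde G_\infty/\tilde A_\circ$. $\square$

In each lower bound proof we apply (ii) to a sequence of delays which attains the lower limit in question. The polynomial $D$ will carry a small factor $\epsilon\ne0$, with $|\epsilon|$ independent of $d$, and we put $H:=\epsilon\tilde F_\circ$. We take $|\epsilon|$ small enough that $|\tilde A|\ge1/C$ on the unit circle. Assumption 1 gives the same bound for $\tilde B$.

Two of the proofs describe $\xi$ through its growth rate. Given a sequence $s$ with $\|s\|_\infty\le d^{-4}$, define
$$\xi(t)=g^t\zeta(t),\qquad\zeta(0)=1,\qquad\zeta(t-1)=(1-s(t))\zeta(t). \tag{9}$$
Then $(1-q)\zeta=s\zeta$, and
$$\pi_k(t):=\frac{\zeta(t-k)}{\zeta(t)}=\prod_{i=0}^{k-1}(1-s(t-i)).$$
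Furthermore,
$$y(t+d)/\xi(t)=B(1/g)+O(d^{-4}),\qquad u(t)/\xi(t)=A(1/g)+O(d^{-4}). \tag{10}$$
With $g_0=(1+g)/2$ we have $\xi(t)\ge g_0\xi(t-1)>0$. Therefore
$$|y(t+d)|+|u(t)|\le Cg_0^t\quad(t<0),\qquad|y(T+d)|\ge g_0^T/C\quad(T\ge0). \tag{11}$$

### D. Upper Bounds

**Proposition 3.** Let Assumption 1 hold, let $\mathcal S$ be standard, and fix $\delta$.

(i) The controller of [4] satisfies $\ln\gamma_d^+\le Cd^9(1+\|\mathcal S\|^2)$.

(ii) There is a cutting-plane estimator for which (3) gives $\ln\gamma_d^+\le Cd^4$.

**Proof:** See the Appendix. $\square$

## IV. The Main Results

**Theorem 1.** Let Assumptions 1 and 2 hold. Fix $\delta\in(0,\infty]$, take $\Gamma=I$ and $\mu=1$, and for each $d$ let $\mathcal S$ be any standard set. Then the controller (3)–(4) satisfies
$$\lim_{d\to\infty}\frac{\ln\ln\gamma_d^-}{d}=\lim_{d\to\infty}\frac{\ln\ln\gamma_d^+}{d}=2\ln\rho.$$

**Theorem 2.** Let Assumptions 1 and 2 hold, with $n+m\ge2$. For each $d$ choose any admissible $\mathcal S$, any positive definite $\Gamma$, any $\mu\in(0,1]$ and any $\delta\in(0,\infty]$. Then the controller (3)–(4) satisfies
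$$\liminf_{d\to\infty}\frac{\ln\ln\gamma_d^-}{d}\ge\frac12\ln\rho.$$

**Theorem 3.** Let Assumptions 1 and 2 hold. Then the indirect controller (3), (5) satisfies
$$\liminf_{d\to\infty}\frac{\ln\ln\gamma_d^+}{d}\ge\frac13\ln\rho.$$

**Remark 1.** The exponent in Theorem 1 depends on the uncertainty set only through $\rho$. For the parameter box simulated in [4], $\rho^2=4+2\sqrt3$. If instead $\rho\le1$, then $\|\mathcal S\|\lesssim1$, and Proposition 3 bounds $\ln\gamma_d^+$ by a polynomial in $d$.

**Remark 2.** The predictor parameters are exponentially large, but this does not by itself explain the results. Theorem 2 permits any linear change of parameter coordinates, however ill-conditioned. In Theorem 3 the estimated parameters lie in a fixed set of fixed dimension.

**Proof of Theorem 1:** The upper bound follows from (2) and Proposition 3. For the lower bound we may assume that $b_0>0$, by changing the sign of $u$. Then $B(1/g)>0$ for $g>1$.

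Let $g\in(\rho^{2/3},\rho)$ and $\vartheta:=\ln g/\ln\rho<1$. Choose a model with
$$(\rho/g)^\vartheta<\rho_\circ/g. \tag{12}$$
After an arbitrarily small change of $g$, both (7) and (12) hold. Take the plant with $\tilde D=\epsilon(1-q)$, choosing the sign of $\epsilon$ so that $H(1)<0$. By (7), $R/C\le|H(1)|\le CR$. Using (6), define
$$\Omega:=\{\theta\in\mathcal S:\|\theta-\theta_\circ\|\le g^d\},\qquad Q[\theta]:=\tilde P_\theta-(1-q)H=\tilde B+\tilde P_{\theta-\theta_\circ}.$$
Call a polynomial $Q$ of degree less than $N$ *small* if $\|Q\|_1\le Rd^{-6}$.

**Claim 1:** For $\theta\in\Omega$, both $Q[\theta]$ and $Q[\theta]-\tilde B$ are small.

**Proof:** By (2), the $\beta_j$ entry of $\theta-\theta_\circ$ is $\lesssim\min(\rho^j,g^d)$, and
$$\min(\rho^j,g^d)\le\rho^{j\vartheta}g^{d(1-\vartheta)}=g^j(\rho/g)^{\vartheta d}.$$
In $\|\tilde P_{\theta-\theta_\circ}\|_1$ this entry has weight at most $Cg^{-j}$. Each $\alpha_i$ entry is at most $g^d$ and has weight at most $Cg^{-d}$. Hence $\|\tilde P_{\theta-\theta_\circ}\|_1\lesssim(\rho/g)^{\vartheta d}$, and (7) and (12) finish the proof. $\square$

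Given small polynomials $Q_t$, $t\in\mathbf Z$, the substitution (9) turns the equation $\big(((1-q)H+Q_t)\zeta\big)(t)=0$ into
$$\Phi(s)(t):=\sum_{k=0}^{N-1}\big[H_ks(t-k)+Q_{t,k}\big]\pi_k(t)=0.$$

**Claim 2:** The map $\Phi$ has a unique zero $s$ in the ball $\|s\|_\infty\le d^{-4}$, and it depends continuously on $(Q_t)$. Every $s'$ in that ball satisfies $\|s-s'\|_2\le C\|\Phi(s')\|_2/R$.

**Proof:** On the ball, $\partial\Phi(s)(t)/\partial s(t-k)=H_k+O(Rd^{-3})$ for $0\le k<N$. Hence any two points of the ball satisfy
$$\Phi(s)-\Phi(s')=(H+E)(s-s'),$$
where $E$ has $N$ diagonals with entries $O(Rd^{-3})$. By (7), $H^{-1}E$ has norm $O(d^{-2})$ on both $\ell_\infty$ and $\ell_2$. Also $\|H^{-1}\Phi(0)\|_\infty=O(d^{-6})$. So $s\mapsto s-H^{-1}\Phi(s)$ is a uniform contraction of the ball. The last assertion follows from the Neumann series for $(I+H^{-1}E)^{-1}$. $\square$

If $Q_t\equiv Q$, then by uniqueness the zero is a constant $\sigma(Q)$. It solves $\sigma H(1-\sigma)+Q(1-\sigma)=0$, where the polynomials are evaluated at $1-\sigma$. The derivative of the left side in $\sigma$ is $H(1)+O(Rd^{-2})$. The mean value theorem therefore gives
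$$\sigma(Q')-\sigma(Q)=\frac{(Q'-Q)(1-\sigma(Q))}{J},\qquad R/C\le J\le CR. \tag{13}$$
Write $\sigma(\theta):=\sigma(Q[\theta])$.

The normalized regressor $\psi(t):=\phi(t)/\xi(t)$ satisfies $\theta^T\psi(t)=\sum_k(\tilde P_\theta)_k\pi_k(t)$ for all $\theta$. So it is a function of $s(t),\dots,s(t-N+1)$ whose size and Lipschitz constant are $\lesssim1$. By (10), $\|\psi(t)\|\ge1/C$. Let $\bar\psi(\theta)$ be its value when every argument equals $\sigma(\theta)$. Then (13) becomes
$$\sigma(\theta')-\sigma(\theta)=\bar\psi(\theta)^T(\theta'-\theta)/J. \tag{14}$$

Thus the estimator will behave like projected gradient ascent on $\sigma$. Borrowing the idea of Ekeland's principle [15], we start it where little ascent is possible. Let $\theta_1$ maximize $\sigma(\theta)-g^{-d}\|\theta-\theta_\circ\|$ over $\Omega$. Since $|\sigma|\le d^{-4}$, we have $\|\theta_1-\theta_\circ\|\le g^d/2$. By the triangle inequality,
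$$\sigma(\theta)-\sigma(\theta_1)\le g^{-d}\|\theta-\theta_1\|,\qquad\theta\in\Omega. \tag{15}$$

Set $T:=\lfloor g^{2d}/R^4\rfloor$. Let $\mathcal K$ be the set of $\mathcal S$-valued sequences $\theta(\cdot)$ which equal $\theta_1$ for $t<d$, are constant for $t\ge T+d$, and whose increments $\Delta(t):=\theta(t+d)-\theta(t+d-1)$ satisfy $\|\Delta\|_2\le R^{-1/2}$. This set is finite-dimensional, compact and convex. Its members take values in $\Omega$, because $\sqrt{(T+1)/R}\le g^d/2$.

Given $\theta(\cdot)\in\mathcal K$, apply Claim 2 with
$$Q_t=Q[\theta_1]-\tilde B\quad(t<0),\qquad Q_t=Q[\theta(t)]\quad(t\ge0).$$
The resulting $\xi$ has every property of a run except possibly (4).

**Claim 3:** $\sum_{t=0}^T\|\psi(t)-\bar\psi(\theta(t+d-1))\|^2\lesssim R^{-2}$.

**Proof:** Put $\bar s(t)=\sigma(Q_t)$. We have $\sum_t\|Q_t-Q_{t-1}\|_1^2\lesssim1$, so (13) gives $\|(1-q)\bar s\|_2\lesssim1/R$. The quantity $\Phi(\bar s)(t)$ would vanish if each $\bar s(t-k)$ were replaced by $\bar s(t)$, and its partial derivatives are $O(R)$. Hence $\|\Phi(\bar s)\|_2\lesssim1$, and Claim 2 gives $\|s-\bar s\|_2\lesssim1/R$. It follows that $s(\cdot-k)-\bar s(\cdot+d-1)$ has $\ell_2$ norm $\lesssim1/R$ for $0\le k<N$. Now use the Lipschitz bound on $\psi$. $\square$

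It remains to enforce (4). Since $\psi(t)^T\theta(t)=0$ for $t\geq0$, the normalized prediction error is
$$\bar e(t):=\frac{y(t+d)-\phi(t)^T\theta(t+d-1)}{\xi(t)}=B(1/g)+O(d^{-4})+O^*(R^{-1/2}).$$
In particular, $0<\bar e(t)\le C$. Define a new sequence by $\theta'(d-1)=\theta_1$ and
$$\theta'(t+d)=\pi_{\mathcal S}\big(\theta'(t+d-1)+\psi(t)\bar e(t)/\|\psi(t)\|^2\big),\qquad0\le t\le T.$$
By the variational inequality for a projection, its increments satisfy
$$\|\Delta'(t)\|^2\le\frac{\bar e(t)}{\|\psi(t)\|^2}\,\psi(t)^T\Delta'(t). \tag{16}$$
Let $\tau:=1/\max(1,R^{1/2}\|\Delta'\|_2)$. The map $\theta(\cdot)\mapsto\theta_1+\tau(\theta'(\cdot)-\theta_1)$ sends $\mathcal K$ continuously into itself. By Brouwer's theorem it has a fixed point.

At the fixed point $\Delta=\tau\Delta'$, so (16) gives $0\le\|\Delta(t)\|^2\le C\psi(t)^T\Delta(t)$. Let $J_t$ be the denominator in (14) for the step $\Delta(t)$. Using (14), Claim 3, (15) and the Cauchy–Schwarz inequality,
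$$\begin{aligned}
\|\Delta\|_2^2&\le CR\sum_{t=0}^T\frac{\psi(t)^T\Delta(t)}{J_t}\\
&=CR\big[\sigma(\theta(T+d))-\sigma(\theta_1)\big]+O^*(\|\Delta\|_2/R)\\
&\le CRg^{-d}\sqrt{T+1}\,\|\Delta\|_2+O^*(\|\Delta\|_2/R)\ \lesssim\ \|\Delta\|_2/R.
\end{aligned}$$
If $\tau<1$, then $\|\Delta\|_2=R^{-1/2}$, which contradicts this bound. So $\tau=1$, and we have a run of length $T$.

Proposition 1 and (11) give $\gamma_d^-\ge g_0^T/C$. By (7), the lower limit of $d^{-1}\ln\ln\gamma_d^-$ is at least $6\ln g-4\ln\rho$. Let $g\uparrow\rho$. $\square$

**Proof of Theorem 2:** Here we use an oscillating mode whose frequency depends on $\Gamma$. Fix a model, and take $g$ close to one such that (7) holds. Put $\ell:=d-1$ and $L:=\Gamma^{1/2}$.

*Step 1: Choose the frequency.* For $\theta=(\alpha,\beta)$, let $\|\theta\|_g$ be the Euclidean norm of the coefficients of $(g^{-d}\tilde\alpha,\tilde\beta)$. Scaling $\Gamma$ does not change (4), so we may assume that $\max_{\|x\|=1}\|Lx\|_g=1$. Then
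$$\|\tilde P_{Lx}\|_1\lesssim\|x\|. \tag{17}$$
Let the maximum be attained at $x^\sharp$, write $\theta^\sharp=Lx^\sharp=(\alpha,\beta)$, and put
$$\Pi:=q^dg^{-d}\tilde\alpha\tilde B_\circ+\tilde\beta\tilde A_\circ.$$

Fix $\kappa\ne1$ such that $(A_\circ,\kappa B_\circ)$ is also a model; it has the same $F_\circ$ and $R$. The polynomials $\Pi$ for the two models differ by $(\kappa-1)q^dg^{-d}\tilde\alpha\tilde B_\circ$. Since $|\tilde A_\circ|,|\tilde B_\circ|\ge1/C$ on the unit circle, Parseval's identity bounds first $g^{-d}\tilde\alpha$, and then $\tilde\beta$, by $C$ times the larger value of $\|\Pi\|_2$. So for one of the two models, which we now adopt, $\|\Pi\|_2\ge1/C$.

The coefficients of $\Pi$ are partial sums of those of $(1-q^2)\Pi$, so $1\lesssim\|(1-q^2)\Pi\|_2$. The latter polynomial has degree less than $2\ell$. Parseval's identity over the $2\ell$-th roots of unity gives a point
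$$q_0=e^{-i\omega},\qquad\omega=k\pi/\ell,\quad0<k<\ell,\qquad1\lesssim|\Pi(q_0)|.$$
Since $n+m\ge2$, we may take the plant with $\tilde D=\epsilon W$, where $W:=1-2q\cos\omega+q^2$. As $\tilde D(q_0)=0$,
$$\tilde P_{\theta^\sharp}(q_0)=\Pi(q_0)\tilde A(q_0)/\tilde A_\circ(q_0).$$
Let $\zeta_0(t)=\cos(\omega t+\chi)$, where $\chi+\arg\tilde P_{\theta^\sharp}(q_0)=\pi/2+\pi/(2\ell)$. Then for every $t$,
$$1\lesssim|\tilde P_{\theta^\sharp}(q_0)|\sin\frac{\pi}{2\ell}\le|(\tilde P_{\theta^\sharp}\zeta_0)(t)|. \tag{18}$$
Also $W\zeta_0=0$, and $\zeta_0(t)=\varsigma\zeta_0(t-\ell)$ with $\varsigma=(-1)^k$.

*Step 2: Define trial trajectories.* Set $T:=\lfloor R^{1/2}g^{-d}\rfloor$. For $f$ supported on $[0,T]$ with $\|f\|_\infty\le R^{1/2}$, define
$$\xi=g^t\zeta,\qquad\zeta:=\zeta_0+H^{-1}W^{-1}f.$$
Here $W^{-1}$ is the causal inverse, with coefficients $\sin((j+1)\omega)/\sin\omega\lesssim1$. Note that $(1-\varsigma q^\ell)W^{-1}$ is a polynomial of degree less than $\ell$. By (7),
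$$HW\zeta=f,\qquad\|\zeta-\zeta_0\|_\infty\lesssim g^{-d},\qquad\|(1-\varsigma q^\ell)\zeta\|_\infty\lesssim R^{-1/2}.$$
Now put $\psi(t):=g^{-t}L\phi(t)$, so that $x^T\psi(t)=(\tilde P_{Lx}\zeta)(t)$. By (17) and (18), $1\lesssim\|\psi(t)\|\lesssim1$. Hence
$$v(t):=\frac{\sqrt\mu\,\psi(t)}{\|\psi(t)\|},\qquad b(t):=\frac{\sqrt\mu\,g^{-t}y(t+d)}{\|\psi(t)\|}$$
satisfy $\|v(t)\|\le1$, $|b(t)|\lesssim1$ and $\|v(t)-\varsigma v(t-\ell)\|\lesssim R^{-1/2}$.

*Step 3: Bound the estimates.* Let $\mathcal X=L^{-1}(\mathcal S-\theta_\circ)$, which contains $0$. With the Euclidean projection, define $x(t)=0$ for $t\le\ell$ and
$$x(t+d)=\pi_{\mathcal X}\Big(x(t+\ell)+v(t)\big[b(t)-v(t)^T(x(t+\ell)-x(t))\big]\Big),\qquad0\le t\le T.$$
This is exactly (4) for $\theta(t)=\theta_\circ+Lx(t)$, provided that $\theta(t)^T\phi(t)=0$.

Put $a(t)=v(t)^Tx(t+\ell)$. Since $\|v(t)\|\le1$ and $0\in\mathcal X$, expanding the square gives
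$$\|x(t+d)\|^2\le\|x(t+\ell)\|^2-a(t)^2+\big(b(t)+v(t)^Tx(t)\big)^2.$$
Moreover, $v(t)^Tx(t)=\varsigma a(t-\ell)+O^*(R^{-1/2}\|x(t)\|)$. Define
$$U(t)^2:=\|x(t+\ell)\|^2+\sum_{j=1}^\ell a(t-j)^2.$$
Then $U(0)=0$, and the triangle inequality gives
$$U(t+1)\le U(t)+O^*\big(1+R^{-1/2}\|x(t)\|\big).$$
So $\max U\lesssim T+g^{-d}\max U$, whence $\|x(t)\|\lesssim T$.

*Step 4: Close the loop.* By (6),
$$g^{-t}\theta(t)^T\phi(t)=f(t)+(\tilde B\zeta)(t)+x(t)^T\psi(t).$$
Define $f'(t):=-(\tilde B\zeta)(t)-x(t)^T\psi(t)$ on $[0,T]$. Then $\|f'\|_\infty\lesssim T$, so $\|f'\|_\infty\le R^{1/2}$. The continuous map $f\mapsto f'$ has a fixed point by Brouwer's theorem, and this gives a run.

For $t<0$ we have $|y(t+d)|\le C$. The sinusoid $\tilde B\zeta_0$ has modulus at least $(\sin\omega)/C$ at one of the times $T-1$ and $T$. Proposition 1 gives $g^T\lesssim\gamma_d^-$. The lower limit is therefore at least $\frac12\ln\rho_\circ-\frac32\ln g$. Let $g\downarrow1$, and then $\rho_\circ\to\rho$. $\square$

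**Proof of Theorem 3:** Fix a model. Take $g$ close to one such that (7) holds and the value at $1/g$ of the nonconstant rational function $G_\infty/A_\circ$ is not a critical value. Only finitely many $g$ are excluded. Take the plant with $\tilde D=\epsilon(1-q)$, and set $T:=\lfloor R^{1/3}g^{-d}\rfloor$.

*Step 1: Solve the linearized equation.* Let $\Lambda:=\tilde A_\circ(K_d-K_d(1))$, a polynomial of degree at most $n$. By (8), in $\|\cdot\|_1$,
$$H-H(1)q^d=-\epsilon Rq^d\Lambda/\tilde A_\circ+O(1).$$
The limit of $\Lambda$ is nonzero and has only simple zeros on the unit circle. Hence $1/\Lambda$ is a series of bounded norm plus at most $n$ fractions $c_i/(q-z_i)$ with $|c_i|\le C$.

If $f$ is supported on $[0,T]$, then $(q-z_i)v=f$ has a solution bounded by $\sum|f(t)|$: solve forward if $|z_i|\ge1$, and backward otherwise. Summing and taking real parts, we obtain a linear map $f\mapsto s$ with
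$$(H-H(1)q^d)s=f+O(\|s\|_\infty),\qquad\|s\|_\infty\le CT\|f\|_\infty/R. \tag{19}$$
Restrict to $\|f\|_\infty\le g^d$, so that $r:=\|s\|_\infty\le CR^{-2/3}$. Define $\xi$ by (9).

*Step 2: Bound the estimates.* Apply (5) to these data, starting from $\hat p(-1)=p_\circ$. Put $e_p(j):=(D_p\xi)(j)/\xi(j)$, so that $y(t)-\varphi(t)^Tp=-\xi(t-d)e_p(t-d)$. Since $D_p$ is affine in $p$ and $e_{p_\circ}=\epsilon s$,
$$e_p(j)-e_p(j')=\epsilon(s(j)-s(j'))+O(r\|p-p_\circ\|). \tag{20}$$
While the projection is inactive, $e_{\hat p(t)}(t-d)=0$. By (20), the next normalized prediction error is then $O(r)$, as is the first one. Also $\|\varphi(t)\|\ge\xi(t-d)/C$ by (10). By induction, the projection is inactive on $[0,T]$ and
$$\|\hat p(t)-p_\circ\|\le C(t+1)r\le CR^{-1/3}.$$

*Step 3: Close the loop.* For $p=\hat p(t)$ the pole radius is at most $\rho_\circ+1/d$, by Hölder continuity of roots. The identity $1/A_p-1/A_\circ=(A_\circ-A_p)/(A_pA_\circ)$ then gives $\|\tilde F_p-\tilde F_\circ\|_1\lesssim RTr$. Using (6), (20), (19) and $RTr^2\le C$,
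$$\begin{aligned}
\frac{\Theta(p)^T\phi(t)}{\xi(t)}&=O(1)+\sum_k(\tilde F_p)_k\,\pi_k(t)\,e_p(t-k)\\
&=(Hs)(t)-H(1)s(t-d)+O^*(1+RTr^2)=f(t)+O^*(1).
\end{aligned}$$
Let $f'(t)$ be $f(t)$ minus the left side, for $0\le t\le T$. Then $\|f'\|_\infty\le g^d$, and Brouwer's theorem gives a fixed point of $f\mapsto f'$. At that point we have a closed-loop trajectory with $t_0=0$ and $y^*=w=0$.

By (11) and homogeneity, $\gamma_d^+\ge g_0^T/C$. The lower limit is therefore at least $\frac13\ln\rho_\circ-\frac43\ln g$. Let $g\downarrow1$, and then $\rho_\circ\to\rho$. $\square$

## V. An Example

The trajectories above are carefully constructed. Here we show that, on a two-plant family, a plain reference pulse is enough. Consider
$$y(t)=a\,y(t-1)+u(t-d),\qquad a\in\{0,3\}.$$
The convex hull $\mathcal S$ is the segment $\{\theta^*+k\,h:0\le k\le1\}$, where
$$\theta^*=[0,1,0,\dots,0]^T,\qquad h=[3^d,0,3,\dots,3^{d-1}]^T.$$
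Let the true plant have $a=0$, so that $y(t+d)=u(t)$. Apply the controller of [4] from rest, with initial estimate $k=1$ and $w=0$. Let $y^*(d)=1$, and $y^*=0$ at all other times.

Then $u(0)=1$, and $k(t)=1$ for $t\le d$. For $t\ge1$,
$$u(t)=-k(t)\,h^T\phi(t)=-k(t)\sum_{j=1}^d3^ju(t-j),$$
$$k(t+d)=k(t+d-1)\Big(1-\frac{(h^T\phi(t))^2}{\|h\|^2\|\phi(t)\|^2}\Big).$$
Since $|u(t)|\le\|\phi(t)\|$ and $k$ is nonincreasing, this update lowers $k$ by at most $9^{-d}/k(t)$. By induction, $k(t)\ge1/2$ for $t\le T:=\lfloor9^d/4\rfloor$.

Put $z(j)=(2/3)^j|u(j)|$. Solving the control law for its oldest term gives
$$z(j)\le\sum_{i=1}^{d-1}2^{-i}z(j+i)+2^{1-d}z(j+d),\qquad0\le j\le T-d.$$
The weights sum to one, so $z(j+i)\ge z(j)$ for some $1\le i\le d$. Starting from $z(0)=1$, we reach an index $j>T-d$ with $z(j)\ge1$. Therefore
$$\|y\|_\infty\ge(3/2)^{9^d/4-d}.$$
**The peak exceeds $10^{31}$ when $d=3$, and $10^{2598}$ when $d=5$.** With the plant known, it would equal one.

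## VI. Summary and Conclusions

Under Assumptions 1 and 2, and with a standard convex set, the controller of [4] has peak gain $\exp(\rho^{2d+o(d)})$. Its convolution constant is at least of this size. The growth remains doubly exponential under any constant gain matrix, step size in $(0,1]$ and admissible set when $n+m\ge2$, and under indirect estimation with worst-case initial data. The same control law with a cutting-plane estimator has gain at most $\exp(O(d^4))$, so the second exponential is due to the estimator.

We do not know whether the factors $1/2$ and $1/3$ in Theorems 2 and 3 are sharp. The lower bounds do not cover data-dependent gain matrices, such as that of least squares.

## VII. Appendix

**Proof of Proposition 1:** By homogeneity we may take $Y=1$. If $P_{\theta_1}=B$, then every prediction error vanishes and $y(t+d)=0$ on $[0,T]$, so there is nothing to prove. Assume that $P_{\theta_1}\ne B$.

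**Step 1: Perturb $\theta_1$ to a generic point.** The scaling $a_i\mapsto\tau^ia_i$, $b_i\mapsto\kappa\tau^ib_i$ multiplies $\alpha_i$ by $\tau^{d+i}$ and $\beta_j$ by $\kappa\tau^j$. None of these polynomials vanishes identically, as the choice $a_i=-1$, $b_i=1$ shows. So they and the constant $1$ are linearly independent. Since $\mathcal S_{ab}$ has interior, $\mathcal S$ lies in no hyperplane and is the closure of its interior. Hence there are points $\theta'=(\alpha',\beta')\in\mathcal S$, arbitrarily near $\theta_1$, for which
$$\mathcal A:=1-q^d\alpha',\qquad\mathcal B:=q^d\beta'$$
are coprime and $\deg\mathcal A=n+d-1$.

Set $\xi(t)=0$ for $t>T$, which does not affect the run. Choose $r\in(1,g_0)$ such that $P_{\theta_1}-B$ has no zero on $|q|=1/r$. For $\theta'$ near $\theta_1$, the operator $P_{\theta'}-B$ is invertible in the norm $\sup_tr^{-t}|\xi(t)|$. Define
$$\xi':=(P_{\theta'}-B)^{-1}(P_{\theta_1}-B)\xi.$$
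The corresponding signals $y',u'$ solve (1) with $w=0$, vanish as $t\to-\infty$, and satisfy $\mathcal Ay'=\mathcal Bu'$ for $t<d$. As $\theta'\to\theta_1$, they converge to $y,u$ uniformly on $t\le T+d$.

**Step 2: Replace the distant past by pulses.** Choose polynomials with $X_1\mathcal A+X_2\mathcal B=1$, and put $v=X_1u'+X_2y'$. Then $u'=\mathcal Av$ and $y'=\mathcal Bv$ for $t<d$.

For a large integer $M$, replace $v$ on $t<-M$ by pulses of height $1/M$ at the times $-M-4Nj$, $j=1,\dots,M$. Redefine the signals by $u=\mathcal Av$ and $y=\mathcal Bv$ for $t<d$, and keep $u',y'$ afterwards. The new signals start from rest, and $\theta'$ fits them exactly for all regressor times $t<0$. They agree with $u',y'$ for $t\ge-M+2N$, and converge to them uniformly as $M\to\infty$.

**Step 3: Run the estimator from any $\theta_0\in\mathcal S$.** An update whose data are fitted by $\theta'$ strictly reduces the $\Gamma^{-1}$-distance to $\theta'$, unless its prediction error is zero. The regressors of one pulse span $\mathbf R^N$. Indeed, a vector $(\alpha,\beta)$ orthogonal to all of them satisfies $\alpha\mathcal B+\beta\mathcal A=0$; then $\mathcal A$ divides $\alpha$, forcing $\alpha=\beta=0$.

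Thus one pulse induces a continuous map of $\mathcal S$, independent of its height, which fixes $\theta'$ and moves every other point strictly closer to $\theta'$. By compactness its iterates converge to $\theta'$. So $\hat\theta(t)-\theta'\to0$ uniformly on $-M\le t<d$ as $M\to\infty$.

**Step 4: Define the inputs.** Let $w=Ay-q^dBu$ up to time $T+d$, and $y^*(t+d)=\hat\theta(t)^T\phi(t)$ for $t\le T$. Set both to zero afterwards. Since $\hat\beta_0\ne0$, the closed loop reproduces the constructed output up to time $T+d$.

Let $M\to\infty$, and then $\theta'\to\theta_1$. Then $\|w\|_\infty\to0$. For $t<0$,
$$y^*(t+d)-y(t+d)=(\hat\theta(t)-\theta')^T\phi(t)\to0$$
uniformly, since the second factor is small for $t<-M$ and the first is small afterwards. For $0\le t\le T$, continuity of finitely many updates gives $\hat\theta(t)\to\theta(t)$, so $y^*(t+d)\to0$. Hence $\|y^*\|_\infty\le1+o(1)$, while the output converges to that of the run. Rescaling the inputs completes the proof. $\square$

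**Proof of Proposition 3:** Let $\|x_0\|,\|y^*\|_\infty,\|w\|_\infty\le1$, and put $K:=d^6\max_{\mathcal S_{ab}}\|F\|_1\le e^{Cd}$. Both estimators will satisfy $\|\hat\theta\|\le e^{Cd}$ and $|\hat\beta_0|\ge1/C$.

Call an interval of times $t\ge t_0$ *high* if $\|\phi(t)\|>K$ throughout. On such an interval, $|\bar w(t)|\le d^{-6}\|\phi(t)\|$. Call $t$ *bad* if
$$|y(t+d)-y^*(t+d)|>d^{-3}\|\phi(t)\|.$$

**Step 1: If every high interval $I$ contains at most $M+|I|/d^3$ bad times, then $\ln\gamma_d^+\le Cd(M+1)$.**

Since $\|\phi(t_0-1)\|\le K$, it suffices to consider a high interval $(\tau,t_1]$ with $\|\phi(\tau)\|\le K$. By (1), $|y(j)|\le K_1:=e^{Cd}K$ for $\tau-n<j\le\tau+d$. With $\lambda=1-1/d$, define
$$Z(t):=K_1+\sum_{j=\tau+1}^t\lambda^{t-j}|y(j+d)|.$$
The filters $1/B$ are uniformly exponentially stable, so (1) gives $|u(t)|\le CZ(t)$. As $\lambda^{-N}\le C$, every entry of $\phi(t)$ is at most $CZ(t)$. Hence $\|\phi(t)\|\le dZ(t)$.

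At a time which is not bad, $Z(t)\le\lambda Z(t-1)+2K_1+d^{-2}Z(t)$, and therefore
$$Z(t)\le e^{-1/(2d)}Z(t-1)+4K_1.$$
At every time, (1), (3) and the predictor form give $Z(t)\le e^{Cd}Z(t-1)$. The product of these multipliers over any subinterval $I$ is at most $\exp(CdM-|I|/(4d))$. Solving the recursion gives $Z(t_1)\le CdK_1e^{CdM}$, as required.

**Step 2: Count the bad times for the controller of [4].** On a high interval no update is skipped, since $d^{-6}<\delta$. Put $\nu(t)=|e(t+d)|/\|\phi(t)\|$ and $V=\|\hat\theta-\theta^*\|^2$. As in Proposition 1 of [4], nonexpansiveness of the projection shows that the update has length at most $\nu(t)$ and that
$$V(t+d)\le V(t+d-1)-\tfrac12\nu(t)^2+2\bar w(t)^2/\|\phi(t)\|^2.$$
Hence $\sum_I\nu^2\le8\|\mathcal S\|^2+4|I|d^{-12}$. Also,
$$y(t+d)-y^*(t+d)=e(t+d)+\phi(t)^T\big(\hat\theta(t+d-1)-\hat\theta(t)\big). \tag{21}$$
So a bad time $t$ with $[t-d+1,t]\subset I$ satisfies $\sum_{j=0}^{d-1}\nu(t-j)^2\ge d^{-7}$. The number of bad times is therefore at most $d+d^8\sum_I\nu^2$. Step 1 applies with $M=d+8d^8\|\mathcal S\|^2$, which proves (i).

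**Step 3: Count the bad times for a cutting-plane estimator.** We use the classical centre of gravity method [16]. Let $\eta=d^{-3}/2$, and let $\mathcal C_0$ be the closed $\eta$-neighbourhood of $\mathcal S$. Maintain a convex body $\mathcal C\subset\mathcal C_0$, and use its centroid as the estimate. When $|e(t+d)|>2\eta\|\phi(t)\|$, intersect $\mathcal C$ with
$$\{\theta:|y(t+d)-\theta^T\phi(t)|\le2\eta\|\phi(t)\|\}.$$
If the result has smaller volume than a ball of radius $\eta$, reset it to $\mathcal C_0$.

By Grünbaum's theorem [17], a half-space which excludes the centroid of a convex body contains at most the fraction $1-1/e$ of its volume. So there are at most $1+CN\ln(1+\|\mathcal S\|/\eta)\le Cd^2$ updates between resets.

On a high interval no cut removes a point within distance $\eta$ of $\theta^*$, so there is at most one reset. By (21), every bad time $t$ requires an update from one of $\phi(t-d+1),\dots,\phi(t)$. Step 1 applies with $M=Cd^3$, which proves (ii). $\square$

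## References

[1] G. C. Goodwin, P. J. Ramadge and P. E. Caines, "Discrete-time multivariable adaptive control," *IEEE Trans. Automat. Control*, vol. 25, 1980.

[2] G. C. Goodwin and K. S. Sin, *Adaptive Filtering Prediction and Control*, Prentice-Hall, 1984.

[3] D. E. Miller, "Classical discrete-time adaptive control revisited: exponential stabilization," arXiv:1705.01494, 2017.

[4] D. E. Miller and M. T. Shahab, "Classical $d$-step-ahead adaptive control revisited: linear-like convolution bounds and exponential stability (extended version)," arXiv:1902.09372, 2019.

[5] M. T. Shahab and D. E. Miller, "Model reference adaptive control with linear-like closed-loop behavior," arXiv:2109.10611, 2021.

[6] M. T. Shahab and D. E. Miller, "A convolution bound implies tolerance to time-variations and unmodelled dynamics," arXiv:1910.02112, 2019.

[7] B. E. Ydstie, "Transient performance and robustness of direct adaptive control," *IEEE Trans. Automat. Control*, vol. 37, 1992.

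[8] Z. Zang and R. R. Bitmead, "Transient bounds for adaptive control systems," *IEEE Trans. Automat. Control*, vol. 39, pp. 171–175, 1994.

[9] K. S. Tsakalis, "Bursting scenaria in adaptive algorithms: performance limitations and some remedies," *Kybernetika*, vol. 33, pp. 17–40, 1997.

[10] B. M. Jenkins, A. M. Annaswamy, E. Lavretsky and T. E. Gibson, "Convergence properties of adaptive systems and the definition of exponential stability," arXiv:1511.03222, 2015.

[11] N. M. Boffi, S. Tu and J.-J. E. Slotine, "Regret bounds for adaptive nonlinear control," arXiv:2011.13101, 2020.

[12] M. Boveiri and P. Mohajerin Esfahani, "Discrete-time adaptive control in high dimensions: near dimension-free performance via mirror descent," arXiv:2608.02256, 2026.

[13] X. Chen and E. Hazan, "Black-box control for linear dynamical systems," *Proc. Conference on Learning Theory*, 2021.

[14] D. Ho, "Consistent model chasing is minimax optimal: the exact value of scalar adversarial adaptive control under large parametric uncertainty," arXiv:2608.13651, 2026.

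[15] I. Ekeland, "On the variational principle," *J. Math. Anal. Appl.*, vol. 47, 1974.

[16] A. Yu. Levin, "On an algorithm for the minimization of convex functions," *Soviet Math. Doklady*, vol. 6, 1965.

[17] B. Grünbaum, "Partitions of mass-distributions and of convex bodies by hyperplanes," *Pacific J. Math.*, vol. 10, 1960.
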